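# Sparse Signal Recovery via Few Inner Products: The Price of Avoiding Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** After selecting a column, Rescaled Matching Pursuit (RMP) needs only three inner products. Orthogonal Matching Pursuit (OMP) needs a total of order $k^2$ for a $k$-sparse signal. We determine how much can be saved by any algorithm that sees its input through column selections and exact inner products among the data and the selected columns. Consider an $N\times d$ Gaussian matrix with $Ck\ln d\le N\le d$, a random $k$-sparse signal, and Gaussian noise of level $\varepsilon$ with $\ln(1/\varepsilon)\gg\ln k\ln d$. Allow $O(k)$ distinct columns and $O(k\ln k)$ selections, and put $R=2\ln(1/\varepsilon)/\ln(N/k)$. We prove that the least number of inner products giving error $O(\varepsilon)$ has order $k\min\{k,R\}$. For $R=o(k)$ it equals $(1+o(1))kR$, and RMP followed by Richardson's iteration attains it. We also prove that, in this class of algorithms, the ideal Lebesgue-type inequality under the restricted isometry property requires $\Omega(k^2)$ inner products.

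**Keywords:** sparse recovery; rescaled matching pursuit; orthogonal matching pursuit; Lebesgue-type inequality; query complexity

**MSC:** 41A46; 65F10; 68Q17; 94A12

## 1. Introduction

In compressed sensing, one reconstructs a vector $x\in\mathbb R^d$ with at most $k$ nonzero entries from

$$f=\Phi x+e,\tag{1}$$

where $\Phi\in\mathbb R^{N\times d}$ has columns $\varphi_1,\dots,\varphi_d$ and $e$ is noise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi_T$ for the submatrix with columns in $T$. The error of best $k$-term approximation is
$$\sigma_k(f)=\min\{\|f-\Phi z\|:\#\operatorname{supp}(z)\le k\}.$$

**Definition 1.** The matrix $\Phi$ has the restricted isometry property (RIP) with parameters $(p,\delta)$ if $\|\Phi_T^{\top}\Phi_T-I\|\le\delta$ whenever $\#T\le p$.

We recall two greedy algorithms. Both start from $f_0=0$. At iteration $m$, both select an index $i_m$ maximizing $|\langle r_{m-1},\varphi_i\rangle|$, where $r_{m-1}=f-f_{m-1}$.

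**Orthogonal Matching Pursuit (OMP).** Let $f_m$ be the orthogonal projection of $f$ onto $\operatorname{span}\{\varphi_{i_1},\dots,\varphi_{i_m}\}$.

**Rescaled Matching Pursuit (RMP).** Let
$$\widehat f_m=f_{m-1}+\langle r_{m-1},\varphi_{i_m}\rangle\varphi_{i_m},\qquad f_m=\frac{\langle f,\widehat f_m\rangle}{\|\widehat f_m\|^2}\,\widehat f_m .$$

OMP satisfies the following *ideal Lebesgue-type inequality*. It goes back to Zhang [3]; see [4] for this form.

**Theorem 1.** *There are absolute constants $L\in\mathbb N$ and $\delta>0$ such that, if $\Phi$ has unit columns and the RIP with parameters $((L+1)k,\delta)$, then OMP gives $\|f-f_{Lk}\|\le L\sigma_k(f)$ for every $f$.*

Li and Ye [1] proposed RMP, building on Petrova's algorithm [2]. Their motivation was that its update takes three inner products, while the $m$th update of OMP takes $m+1$. They showed that RMP finds the support from random measurements, and remarked that it lacks a counterpart of Theorem 1. This raises a general question. Can some cheap update match OMP, and if not, how much accuracy can a given number of inner products buy?

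We answer this question for Gaussian measurements. Roughly speaking, when $O(k)$ columns are used, one inner product increases $k\ln(1/\text{error})$ by at most $\frac12\ln(N/k)+O(1)$ on average, until a fixed fraction of $k^2$ inner products has been spent. The leading term is attained. It follows that the quadratic cost of OMP is unavoidable for the guarantee in Theorem 1.

The closest earlier lower bounds concern linear systems. Rabin [6] proved a quadratic bound for solving a system exactly from scalar products with its rows. For approximate solution, the bounds of Nemirovski and Yudin [7], Braverman et al. [8], and Dereziński, Epperly and Meyer [9] count whole matrix–vector products. They do not exclude savings from choosing each scalar query separately.

Kacham and Woodruff [10] allow general linear measurements, but bound the number of adaptive rounds in low-rank recovery. Like them, we track how close the span of the queries comes to certain tensors built from the unknown vector. For exact function values in smooth strongly convex optimization, Wu et al. [11] give a deterministic bound and note that it lacks the logarithm of the accuracy. To our knowledge, no bound of order $k\ln(1/\varepsilon)$ for adaptive scalar measurements of a well-conditioned system has been published.

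Section 2 defines the class of algorithms and states the optimal cost. Section 3 proves the main lower bound. Section 4 derives consequences under the RIP. Section 5 gives the matching algorithm, and Section 6 concludes.

## 2. Inner Product Algorithms

**Definition 2.** An *inner product algorithm* performs finitely many operations of the following two kinds, in an adaptive order.

**(O1) Selection.** It receives an index in $\{1,\dots,d\}$. This index may be any function of $\Phi$, $f$ and the earlier outcomes.

**(O2) Inner product.** It receives the exact value of a linear functional of the Gram matrix of $f$ and the columns selected so far. The functional may depend on the earlier outcomes.

The output $\hat x$ is a function of the outcomes. All functions are Borel, and independent randomization is allowed.

Operation (O2) includes $\langle u,v\rangle$ for any linear combinations $u,v$ of $f$ and the selected columns. Thus RMP, OMP, and their weak and relaxed versions are inner product algorithms. Memory, linear combinations and computations with scalars are free. As in the cost comparison of [1], the work done inside a selection is not counted. Some limit on the number of selections is necessary, since arbitrary selections could spell out the digits of the answer.

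**Definition 3.** Fix a set $S$ with $\#S=k$ and a number $\varepsilon\in(0,1/3]$. In the *Gaussian model*, $f$ is given by (1), where $\Phi,x,e$ are independent and:

- the entries of $\Phi$ are i.i.d. $\mathcal N(0,1/N)$;
- $x$ is uniform in the unit ball of $\mathbb R^S$;
- the entries of $e$ are i.i.d. $\mathcal N(0,\varepsilon^2/N)$.

Fix an integer $L\ge4$, and consider algorithms that make at most $20k\ln k$ selections and select at most $Lk$ distinct columns. Let $Q$ be the least number of inner products with which such an algorithm achieves $\|\hat x-x\|\le L\varepsilon$ with probability at least $1/2$, for every $S$.

**Theorem 2.** *There is $C=C(L)$ with the following property. Let $k\to\infty$, with $Ck\ln d\le N\le d$ and $\ln k\ln d=o(\ln(1/\varepsilon))$. Put $R=2\ln(1/\varepsilon)/\ln(N/k)$. Then*
$$Q\asymp k\min\{k,R\},\qquad\text{and}\qquad Q=(1+o(1))\,kR\quad\text{if }R=o(k).$$
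*If $S$ is given, its columns are available from the start and no selections are made, the same conclusions hold whenever $k$, $N/k$ and $R$ tend to infinity.*

The proof is completed in Section 5. We use the following standard facts [12,13].

- The matrix $\Phi$ has the RIP with parameters $(p,\delta)$ with probability at least $1-e^{-c\delta^2N}$ if $N\ge C\delta^{-2}p\ln(ed/p)$.
- We have $\operatorname{Prob}\{\|e\|>2\varepsilon\}\le e^{-N/2}$.
- If $N\ge196k$, then with probability at least $1-3e^{-k}$,

$$\|\Phi_S^\top\Phi_S-I\|\le7\sqrt{k/N}\le\tfrac12,\qquad\|e\|\le2\varepsilon.\tag{2}$$

On the event (2), the least squares solution $x^*$ supported on $S$ satisfies $\|x^*-x\|\le3\varepsilon$ and $\|x^*\|\le2$.

## 3. A Lower Bound with Gaussian Measurements

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ and, for $\eta\in(0,1)$ and $L\ge1$, a constant $C=C(\eta,L)$ with the following property. Suppose that*
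$$C\le k\le p\le d,\qquad N\ge C_0\,p\ln(ed/p),\qquad q\le\eta^2k^2/200 .$$
*Let $\mathcal I$ be a set of $M$ index sequences, each of which together with $S$ contains at most $p$ distinct indices. Consider an algorithm using at most $q$ inner products, and let $\mathbf i$ be its sequence of selections. Then, in the Gaussian model,*

$$\operatorname{Prob}\{\mathbf i\in\mathcal I,\ \|\hat x-x\|\le L\varepsilon\}\le M\Big(\frac Nk\Big)^{q/2+Cp}\Big(\frac{2p}k\Big)^{Cq}\varepsilon^{(1-\eta)k}+e^{-c_0N}.\tag{3}$$

A single exact answer can carry unlimited information, so we cannot simply count bits. Instead, we show that the possible signals for which the queries nearly determine many components of the residual occupy a small volume. We then combine this fact across scales by means of a potential function.

We first introduce notation. Put $\gamma=\sqrt{k/N}\le1$ and $\tau=2p/k\ge2$. Regard $\mathbb R^k$ as the span of the first $k$ coordinate vectors of $\mathbb R^p$, and let $\omega_k$ be the volume of its unit ball. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with the Frobenius inner product. Write $u\odot x=(ux^\top+xu^\top)/2$, so that
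$$\tfrac12\|u\|^2\|x\|^2\le\|u\odot x\|_F^2\le\|u\|^2\|x\|^2 .$$

For a subspace $V\subset\mathbb S$, let $s_1(x,V)\le\dots\le s_p(x,V)$ be the singular values of the map
$$\mathbb R^p\ni u\mapsto P_{V^\perp}(u\odot x).$$
Its adjoint on $V^\perp$ is $H\mapsto Hx$. Each $s_i(x,V)$ is $1$-Lipschitz in $x$ and is at most $\|x\|$. If $V^-\subset V$ has codimension at most $n$ in $V$, eigenvalue interlacing gives

$$s_i(x,V)\ge s_{i-n}(x,V^-),\qquad i>n.\tag{4}$$

Call $\rho:\mathbb S\to(0,\infty)$ *regular* if $\ln\rho(G)+N\|G\|_F^2$ is convex. Finally, define probability densities on $\mathbb R^p$ by
$$g_\lambda(v)=\Big(\frac{k}{\pi\lambda^2}\Big)^{p/2}e^{-k\|v\|^2/\lambda^2},\qquad\lambda>0 .$$

The proof of Theorem 3 uses three lemmas and a proposition.

**Lemma 1.** *Let $2\le 2n\le k$ and $\dim V\le n^2/4$. For $a>0$, put $Z=\{x\in\mathbb R^k:s_{2n}(x,V)\le a\}$. Then every ball $\mathcal B\subset\mathbb R^k$ of radius $r$ satisfies*
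$$\operatorname{vol}(Z\cap\mathcal B)\le8^k(a/r)^{k-n}\operatorname{vol}(\mathcal B).$$

**Proof of Lemma 1:** Assume that the left side is positive, and let $X$ be uniform in $Z\cap\mathcal B$. Let $\mu_1\ge\dots\ge\mu_k>0$ be the eigenvalues of $\mathbb E XX^\top$ on $\mathbb R^k$. Let $K$ be the span of the first $n$ eigenvectors.

Define $D$ on $\mathbb R^p$ to multiply the $i$th eigenvector by $\sqrt{\mu_n/\mu_i}$ for $i\le n$, and to be the identity on $K^\perp$. Then $Y=DX$ satisfies
$$\mathbb EYY^\top\preceq\mu_nI,\qquad\mathbb E\|Y\|^2=n\mu_n+\mathbb E\operatorname{dist}(X,K)^2 .$$

For each value of $X$, there is a $2n$-dimensional space of vectors $u$ with $\operatorname{dist}(u\odot X,V)\le a\|u\|$. Choose orthonormal vectors $u_1,\dots,u_n$ in its intersection with $K^\perp$. Since $D(u_i\odot X)D=u_i\odot Y$ and $\|D\|\le1$, each $u_i\odot Y$ is within distance $a$ of $DVD$. Hence, for an orthonormal basis $\{B_\alpha\}$ of $DVD$,
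$$\tfrac12\|Y\|^2\le a^2+\frac1n\sum_{i=1}^n\sum_\alpha(u_i^\top B_\alpha Y)^2\le a^2+\frac1n\sum_\alpha\|B_\alpha Y\|^2 .$$
The last term has expectation at most $\mu_n\dim V/n\le n\mu_n/4\le\mathbb E\|Y\|^2/4$. Therefore
$$\mathbb E\operatorname{dist}(X,K)^2\le\mathbb E\|Y\|^2\le4a^2 .$$

By Markov's inequality, at least half of $Z\cap\mathcal B$ lies within $\sqrt8\,a$ of $K$. That part is contained in an ellipsoid with $n$ semiaxes $\sqrt2\,r$ and $k-n$ semiaxes $4a$. Thus $\operatorname{vol}(Z\cap\mathcal B)\le2\cdot4^k\omega_kr^na^{k-n}$. $\square$

**Lemma 2.** *Let $\rho$ be regular, and let $\mathcal A\subset\mathbb S$ be a translate of $V^\perp$. Fix $x\in\mathbb R^k$ and $b\in\mathbb R^p$, and write $s_i=s_i(x,V)$. Then*
$$\lambda\mapsto\prod_{i=1}^p(\lambda^2+\gamma^2s_i^2)^{1/2}\int_{\mathcal A}\rho(G)\,g_\lambda(b-Gx)\,dG$$
*is nondecreasing.*

**Proof of Lemma 2:** For the indices with $s_i>0$, take orthonormal singular vectors $u_i\in\mathbb R^p$ and $H_i\in V^\perp$ with $H_ix=s_iu_i$. Each $G\in\mathcal A$ has a unique representation
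$$G=G_0+\sum_i\xi_iH_i,\qquad b-G_0x\perp u_i\ \text{ for all these } i.$$
The matrices $G_0$ form an affine space orthogonal to the $H_i$, and
$$\|b-Gx\|^2=\|b-G_0x\|^2+\sum_is_i^2\xi_i^2 .$$

Fix $G_0$. By regularity, $\rho(G)=e^{-N\|\xi\|^2}F(\xi)$, where $F$ is log-convex and hence convex. Integrate over $\xi$ and multiply by the product in the statement. Up to a factor independent of $\lambda$, the result is
$$e^{-k\|b-G_0x\|^2/\lambda^2}\,\mathbb EF(\xi^\lambda),$$
where $\xi^\lambda$ has independent centered Gaussian coordinates with variances $(2N+2ks_i^2/\lambda^2)^{-1}$.

These variances increase with $\lambda$, so $\mathbb EF(\xi^\lambda)$ is nondecreasing by Jensen's inequality. The exponential factor is also nondecreasing. Integration over $G_0$ finishes the proof. $\square$

Let $\mathcal G\subset\mathbb S$ be the set of matrices with spectrum in $[1/2,3/2]$.

**Lemma 3.** *Let $\#T=p$ and $N\ge C_0p$, with $C_0$ a large absolute constant. There is a regular $\rho$ that agrees on $\mathcal G$ with the density of $\Phi_T^\top\Phi_T$ and satisfies*
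$$\int_{\mathbb S}\rho(G)e^{\nu\|G\|_F^2}\,dG\le2e^{9\nu p/4},\qquad0\le\nu\le p .$$

**Proof of Lemma 3:** On positive definite matrices, the Wishart density [14] is $\kappa e^{-N\operatorname{tr}\psi_0(G)}$. Here $\kappa$ is a constant and
$$\psi_0(z)=\tfrac12(z-\beta\ln z),\qquad\beta=(N-p-1)/N\in[0.9,1].$$
Extend $\psi_0$ from $[1/2,3/2]$ to a $C^2$ function $\psi$ on $\mathbb R$ that is quadratic on each remaining half-line. Then $\psi'(\beta)=0$ and $0.2\le\psi''\le2$.

Put $\rho(G)=\kappa e^{-N\operatorname{tr}\psi(G)}$. The function $z^2-\psi(z)$ is convex, and the trace of a convex function of $G$ is convex in $G$. So $\rho$ is regular.

Consider the probability measure proportional to $\rho(G)e^{\nu\|G\|_F^2}dG$. By Weyl's integration formula, the density of one unordered eigenvalue given the others is proportional to $|P(z)|e^{-N\psi(z)+\nu z^2}$. Here $P$ is the monic polynomial whose roots are the other $p-1$ eigenvalues.

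Let $E=[\beta-0.05,\beta+0.05]$. For every real $\zeta$, the mean of $\ln|t-\zeta|$ over $t\in E$ is at least $\ln(1+|\zeta|)-C$, with $C$ absolute. Jensen's inequality therefore gives
$$|P(z)|\le\big(C(1+|z|)\big)^p\int_E|P(t)|\,dt .$$
For $z\notin[1/2,3/2]$ we have $|z-\beta|\ge0.4$, and hence $\psi(z)-\max_E\psi\ge0.08(z-\beta)^2$. The conditional probability that the eigenvalue lies outside $[1/2,3/2]$ is thus at most
$$\int_{|z-\beta|\ge0.4}\big(C(1+|z|)\big)^pe^{pz^2-0.08N(z-\beta)^2}dz\le\frac1{2p},$$
provided $C_0$ is large.

So $\mathcal G$ carries at least half of the measure. It remains to note that $\int_{\mathcal G}\rho\le1$ and that $\|G\|_F^2\le9p/4$ on $\mathcal G$. $\square$

A *strategy* is given $b\in\mathbb R^p$ and asks for values $\langle B_1,G\rangle,\langle B_2,G\rangle,\dots$ of an unknown $G\in\mathbb S$. Each $B_t\in\mathbb S$, and the output $\hat x\in\mathbb R^k$, is a Borel function of $b$ and the preceding answers.

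**Proposition 1.** *Let $n\ge1$, $k\ge4n+1$ and $q+3n\le n^2/4$. For $j\ge0$ put*
$$U_j(\lambda,\rho)=(200\tau^2)^{(j+1)k}\,\gamma^{-p-jn}\,\lambda^{k-4n-1}\int_{\mathbb S}\rho(G)e^{j\|G\|_F^2/\tau^2}dG .$$
*Let $j_0=\lceil q/n\rceil+2$. For every strategy with $q$ questions, every regular $\rho$ and every $\lambda\in(0,1]$,*
$$\frac1{\omega_k}\iiint\rho(G)\,g_\lambda(b-Gx)\,\mathbf 1\{\|x\|\le1,\ \|x-\hat x\|\le\lambda\}\,dx\,dG\,db\le U_{j_0}(\lambda,\rho).$$

**Proof of Proposition 1:** Append the questions $v_i\odot\hat x$, where $v_1,\dots,v_{2n}$ are fixed orthonormal vectors. Then pad the strategy to $j_0n\le n^2/4$ questions. By Gram–Schmidt we may assume that the questions are orthonormal, replacing any dependent question by a new direction.

Put $V_t=\operatorname{span}\{B_1,\dots,B_t\}$. For fixed $b$, the matrices whose first $t$ answers equal $y\in\mathbb R^t$ form a translate $\mathcal A_y$ of $V_t^\perp$. The spaces $V_1,\dots,V_t$ are constant on $\mathcal A_y$. Applying Fubini's theorem once for each question gives

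$$\int_{\mathbb S}F(G)\,dG=\int_{\mathbb R^t}\int_{\mathcal A_y}F(G)\,dG\,dy,\qquad F\ge0.\tag{5}$$

**Step 1: The potential.** Let
$$h(u)=\Big(\frac{\gamma^{-2}+u^2}{1+u^2}\Big)^{1/2},\qquad\Pi_\lambda(x,V)=\prod_{i=1}^ph\big(s_i(x,V)/\lambda\big).$$
On $[0,\infty)$ we have $1\le h\le\gamma^{-1}$ and $-1/2\le(\ln h)'\le0$. So, in the situation of (4),

$$\Pi_\lambda(x,V)\le\gamma^{-n}\,\Pi_\lambda(x,V^-).\tag{6}$$

Define
$$w_\lambda(x,V)=\Pi_\lambda(x,V)\,\mathbf 1\{\|x\|\le1+\lambda,\ s_{2n}(x,V)\le\tau\lambda\},$$
$$J_j(\lambda,\rho)=\frac1{\omega_k}\iiint\rho(G)\,g_\lambda(b-Gx)\,w_\lambda(x,V_{jn})\,dx\,dG\,db .$$
The appended questions give $s_{2n}(\hat x,V_{j_0n})=0$. By the Lipschitz property, $J_{j_0}(\lambda,\rho)$ dominates the integral in the proposition. We shall prove by induction on $j\le j_0$ that

$$J_j(\lambda,\rho)\le U_j(\lambda,\rho)\quad\text{for all regular }\rho\text{ and all }0<\lambda\le4.\tag{7}$$

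If $1\le\lambda\le4$, then $w_\lambda\le\gamma^{-p}\mathbf 1\{\|x\|\le5\}$, and (7) follows by integrating first over $b$. If $j=0$ and $\lambda\le1$, then $s_{2n}(x,\{0\})\ge\|x\|/\sqrt2$. Hence $J_0\le\gamma^{-p}(\sqrt2\tau\lambda)^k\int\rho$, which again gives (7).

Now let $j\ge1$ and $\lambda\le1$. Fix $b$ and the first $jn$ answers $y$. Write $\mathcal A=\mathcal A_y$, $V=V_{jn}$ and $V^-=V_{(j-1)n}$.

We split the set $Z=\{x:w_\lambda(x,V)>0\}$ according to $s_{2n}(x,V^-)$. Let $Z_0$ be the part where this number is at most $\tau\lambda$. By (6),

$$w_\lambda(x,V)\le\gamma^{-n}w_\lambda(x,V^-),\qquad x\in Z_0.\tag{8}$$

The rest of $Z$ is the union of the sets
$$Z_l=\{x\in Z:\ \tau\mu/4<s_{2n}(x,V^-)\le\tau\mu/2\},\qquad\mu=2^l\lambda,\quad l\ge2 .$$
Since $s_{2n}(x,V^-)\le\|x\|\le2$, only values $\mu\le4$ occur. Fix such an $l$.

**Step 2: Passing from scale $\lambda$ to scale $\mu$.** Let $x\in Z_l$ and $s_i=s_i(x,V)$. The ratio $\big((\mu^2+s_i^2)/(\lambda^2+s_i^2)\big)^{1/2}$ is always at most $2^l$. For $i\ge3n$, (4) gives $s_i>\tau\mu/4$, so the ratio is at most $e^{8/\tau^2}$. Also $8p/\tau^2\le2k$, and
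$$h(s_i/\lambda)=\frac{(\lambda^2+\gamma^2s_i^2)^{1/2}}{\gamma\,(\lambda^2+s_i^2)^{1/2}} .$$
Lemma 2 therefore yields

$$\Pi_\lambda(x,V)\int_{\mathcal A}\rho(G)g_\lambda(b-Gx)\,dG\le e^{2k}2^{3nl}\,\Pi_\mu(x,V)\int_{\mathcal A}\rho(G)g_\mu(b-Gx)\,dG.\tag{9}$$

**Step 3: Averaging over the signal.** Let $\Delta$ be uniform in the centered ball of radius $\mu/\tau$ in $\mathbb R^k$. Then $\mathbb E\Delta=0$ and $k\,\mathbb E\|G\Delta\|^2\le\mu^2\|G\|_F^2/\tau^2$. By Jensen's inequality,
$$g_\mu(b-Gx)\le e^{\|G\|_F^2/\tau^2}\,\mathbb E\,g_\mu\big(b-G(x+\Delta)\big).$$

For $x\in Z_l$ and every value of $\Delta$, we have $\|x+\Delta\|\le1+\mu$ and $s_{2n}(x+\Delta,V^-)\le\tau\mu$. The bound on $(\ln h)'$ and (6) then give
$$\Pi_\mu(x,V)\le e^{p/(2\tau)}\,\Pi_\mu(x+\Delta,V)\le e^k\gamma^{-n}\,w_\mu(x+\Delta,V^-).$$

Next apply Lemma 1 to $V$, with $a=\tau\lambda$ and $r=\mu/\tau$. For every measurable $F\ge0$, it gives
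$$\int_{Z_l}\mathbb EF(x+\Delta)\,dx\le(8\tau^2)^k\,2^{-l(k-n)}\int_{\mathbb R^k}F(x)\,dx .$$

Put $\rho_1(G)=\rho(G)e^{\|G\|_F^2/\tau^2}$, which is again regular. Combining the last three displays with (9), we obtain

$$\int_{\mathcal A}\int_{Z_l}\rho\,g_\lambda\,w_\lambda(x,V)\,dx\,dG\le\gamma^{-n}(8e^3\tau^2)^k\,2^{-l(k-4n)}\int_{\mathcal A}\int_{\mathbb R^k}\rho_1\,g_\mu\,w_\mu(x,V^-)\,dx\,dG,\tag{10}$$

where both Gaussian densities are evaluated at $b-Gx$.

**Step 4: Summation.** Add the contributions (8) and (10). Integrate over $y$ using (5), and then over $b$. This gives
$$J_j(\lambda,\rho)\le\gamma^{-n}\Big[J_{j-1}(\lambda,\rho_1)+(8e^3\tau^2)^k\sum_{l\ge2,\ 2^l\lambda\le4}2^{-l(k-4n)}J_{j-1}(2^l\lambda,\rho_1)\Big].$$
Since $U_{j-1}(2^l\lambda,\rho_1)=2^{l(k-4n-1)}U_{j-1}(\lambda,\rho_1)$, the induction hypothesis yields
$$J_j(\lambda,\rho)\le\gamma^{-n}\big[1+\tfrac12(8e^3\tau^2)^k\big]U_{j-1}(\lambda,\rho_1)\le U_j(\lambda,\rho).$$
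This proves (7). $\square$

**Proof of Theorem 3:** By conditioning on its randomness, we may assume that the algorithm is deterministic. We may also assume $L\varepsilon\le1$, since otherwise (3) is trivial for large $C$.

Outside an event of probability $e^{-c_0N}$, the matrix $\Phi$ has the RIP with parameters $(p,1/2)$ and $\|e\|\le2\varepsilon$. Call this the good event. On it, $\|f\|^2\le11$.

Fix a sequence in $\mathcal I$, and a set $T$ of size $p$ containing this sequence and $S$. List the indices of $S$ first. Modify the algorithm so that it reads the outcomes of its selections from the fixed sequence, and halts if the sequence or its budget of $q$ inner products runs out. Whenever $\mathbf i$ equals the fixed sequence, the two algorithms have the same output. By the union bound, it suffices to estimate the probability that the modified algorithm succeeds on the good event.

Put
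$$G=\Phi_T^\top\Phi_T,\qquad b=\Phi_T^\top f,\qquad\alpha=\|f\|^2 .$$
Give $b$ and $\alpha$ to the modified algorithm, and restrict its output to $S$. For each fixed $\alpha$, it is now a strategy with at most $q$ questions.

Given $(\Phi_T,x)$, the vector $b-Gx$ has law $\mathcal N(0,\varepsilon^2G/N)$. For $G\in\mathcal G$, its density at $v$ is at most
$$\Big(\frac N{\pi\varepsilon^2}\Big)^{p/2}e^{-N\|v\|^2/(3\varepsilon^2)}\le(L/\gamma)^p\,g_{L\varepsilon}(v).$$
Moreover, $\alpha-b^\top G^{-1}b$ is the squared distance of $e$ from the range of $\Phi_T$. It is conditionally independent of $b$ and has law $(\varepsilon^2/N)\chi^2_{N-p}$, whose density is at most $N/\varepsilon^2$.

Let $\rho$ be given by Lemma 3. On $\{G\in\mathcal G\}$, the joint density of $(x,G,b,\alpha)$ is therefore at most
$$\frac N{\varepsilon^2}\Big(\frac L\gamma\Big)^p\,\frac{\mathbf 1\{\|x\|\le1\}}{\omega_k}\,\rho(G)\,g_{L\varepsilon}(b-Gx).$$

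Take $n=\lfloor\eta k/5\rfloor$. For large $k$, the hypotheses of Proposition 1 hold and $4n+3\le\eta k$. Apply the proposition for each $\alpha\in[0,11]$, and apply Lemma 3 with $\nu=j_0/\tau^2$. Since $9\nu p/4\le j_0k$, the probability in question is at most
$$\frac{22N}{\varepsilon^2}\Big(\frac L\gamma\Big)^p(200e\tau^2)^{(j_0+1)k}\,\gamma^{-p-j_0n}\,(L\varepsilon)^{k-4n-1}.$$

Here $j_0n\le q+3n$ and $(j_0+1)k\le6q/\eta+4k$. Also $\tau\ge2$, $\tau^k\le e^{2p}$, $N/k\ge2$ and $N\le2^k(N/k)$. Thus the last expression is at most $(N/k)^{q/2+Cp}\tau^{Cq}\varepsilon^{(1-\eta)k}$. Summing over $\mathcal I$ proves (3). $\square$

## 4. Consequences under the Restricted Isometry Property

We first show that no cheap update has the guarantee of Theorem 1.

**Theorem 4.** *Let $L\in\mathbb N$ and $0<\delta\le1/2$. There is $C=C(L,\delta)$ such that the following holds for $k\ge C$ and $Ck\ln(ed/k)\le N\le d$. Suppose that an inner product algorithm makes at most $s$ selections, selects at most $Lk$ distinct columns, and outputs a vector supported on them. Suppose also that*
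$$\|f-\Phi\hat x\|\le L\sigma_k(f)$$
*with probability at least $1/2$, for every $f$ and every $\Phi$ with unit columns and the RIP with parameters $((L+1)k,\delta)$. Then, however large $s$ is, the algorithm needs at least $k^2/1000$ inner products in the worst case.*

**Proof of Theorem 4:** Suppose that it uses fewer. In the Gaussian model, run it on the matrix obtained by normalizing the columns of $\Phi$, and rescale its output accordingly. This takes at most $Lk$ additional inner products, so the total is at most $k^2/800$.

With probability at least $1/2$, we have $\|e\|\le2\varepsilon$ and $\Phi$ has the RIP with parameters $((L+1)k,\delta/3)$. The normalized matrix then satisfies the hypothesis, and $\sigma_k(f)\le2\varepsilon$. Hence, with probability at least $1/4$,
$$\|\hat x-x\|\le\sqrt2\,\|\Phi(\hat x-x)\|\le3(L+1)\varepsilon .$$

Apply Theorem 3 with $\eta=1/2$, $p=(L+1)k$ and $M\le(d+1)^s$. Letting $\varepsilon\to0$ gives $1/4\le e^{-c_0N}$, a contradiction. $\square$

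In particular, an algorithm that achieves the ideal inequality in $O(k)$ iterations must average $\Omega(k)$ inner products per iteration. This is the order used by OMP.

The second consequence concerns linear systems without noise.

**Theorem 5.** *For $\eta\in(0,1)$ there is $C$ such that the following holds for $k\ge C$, $0<\delta\le1/C$ and $0<\varepsilon\le1/3$. Suppose that a randomized algorithm is given $b\in\mathbb R^k$ and makes $q$ exact adaptive linear measurements of a symmetric matrix $A$. If it finds $A^{-1}b$ to relative error $\varepsilon$ with probability at least $2/3$ whenever $\|A-I\|\le\delta$, then*
$$q\ge\min\Big\{\frac{\eta^2k^2}{200},\ (1-\eta)\frac{k\ln(1/\varepsilon)}{\ln(C/\delta)}\Big\}-Ck .$$

**Proof of Theorem 5:** Use the Gaussian model with $d=k$ and $N=\lceil49k/\delta^2\rceil$. Compute $b=\Phi^\top f$ with $k$ inner products, and run the algorithm on $A=\Phi^\top\Phi$. By (2), its output is within $5\varepsilon$ of $x$ with probability at least $1/2$.

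If $q+k>\eta^2k^2/200$, the claim holds. Otherwise, apply Theorem 3 with $p=k$ and $M=1$, and take logarithms. $\square$

Richardson's iteration uses $k\lceil\ln(1/\varepsilon)/\ln(1/\delta)\rceil$ measurements. So the leading constant in the second term is sharp as $\delta\to0$.

## 5. Rescaled Matching Pursuit with Refinement

The matching upper bound comes from combining RMP with Richardson's iteration.

**Refined RMP**

**Input:** $\Phi$, $f$, the sparsity $k$, and a number of sweeps $J$.

**Step 1:** Run RMP until the set $\Lambda$ of selected indices has $k$ elements. If this takes more than $20k\ln k$ iterations, stop and output $0$.

**Step 2:** Set $z_0=0$ and $z_{j+1}=z_j+\Phi_\Lambda^\top(f-\Phi_\Lambda z_j)$ for $0\le j<J$.

**Output:** The vector $z_J$, placed on $\Lambda$.

This algorithm uses at most $60k\ln k+kJ$ inner products.

**Theorem 6.** *Consider the Gaussian model with $k\ge20$ and $N\ge196k$.*

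*(a) Let $m_0=\lceil8k\ln(1/\varepsilon)\rceil$, and stop RMP as soon as $\|r_m\|\le3\varepsilon$. With probability at least $1-3e^{-k}-2dm_0e^{-N/(8k)}$, it selects only indices in $S$, stops within $m_0$ iterations, and has error at most $8\varepsilon$.*

*(b) Let $\varepsilon\le k^{-2}/10$, $m_0=\lfloor20k\ln k\rfloor$ and $J=\lceil2\ln(2/\varepsilon)/\ln(N/(49k))\rceil$. With probability at least $1-3e^{-k}-2k^{-1/2}-2dm_0e^{-N/(8k)}$, Refined RMP finds $\Lambda=S$ and has error at most $4\varepsilon$.*

**Proof of Theorem 6:** We use the comparison argument of Tropp and Gilbert [5], which was applied to RMP in [1]. Condition on $(\Phi_S,x,e)$ satisfying (2), and first run RMP with the columns in $S$ only.

Let $a_m$ be the norm of the projection of $r_m$ onto the range of $\Phi_S$. The orthogonal component of $r_m$ does not depend on $m$ and has norm at most $2\varepsilon$. By (2),
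$$\theta_m:=\max_{i\in S}|\langle r_m,\varphi_i\rangle|\ge a_m/\sqrt{2k}.$$
The next iteration decreases $\|r_m\|^2$ by at least $(2-\|\varphi_{i_{m+1}}\|^2)\theta_m^2\ge a_m^2/(4k)$. Since $a_0\le2$,

$$a_m\le2e^{-m/(8k)}.\tag{11}$$

If $a_m\ge2\varepsilon$, then $\theta_m\ge\|r_m\|/(2\sqrt k)$. A column outside $S$ is independent of $r_m$, so its correlation with $r_m$ reaches this level with probability at most $2e^{-N/(8k)}$. Thus, except with probability $2dm_0e^{-N/(8k)}$, the true run agrees with the restricted run for the first $m_0$ iterations, as long as $a_m\ge2\varepsilon$.

For (a), note that $\|r_m\|>3\varepsilon$ implies $a_m>2\varepsilon$. By (11), RMP stops within $m_0$ iterations. Its error is then at most $\sqrt2(3\varepsilon+2\varepsilon)\le8\varepsilon$.

For (b), each coordinate $x_i$ with $i\in S$ has density at most $\sqrt k$. Hence $\min_{i\in S}|x_i|\ge k^{-2}$ except with probability $2k^{-1/2}$. In that case, while some index of $S$ is missing,
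$$a_m\ge k^{-2}/\sqrt2-2\varepsilon\ge k^{-2}/2\ge2\varepsilon .$$
By (11), this is impossible at $m=m_0$. So Step 1 finds $S$. Finally, (2) gives
$$\|z_J-x^*\|\le2\big(7\sqrt{k/N}\big)^J\le\varepsilon,$$
and $\|x^*-x\|\le3\varepsilon$. $\square$

**Proof of Theorem 2:** The assumptions imply $N/k\to\infty$ and $R/\ln k\to\infty$. By Theorem 6(b),
$$Q\le60k\ln k+kJ=(1+o(1))kR .$$
Replacing Step 2 by the normal equations gives $Q\le60k\ln k+k(k+3)/2$ as well.

For the lower bound, fix $\eta$ and apply Theorem 3 with $p=(L+1)k$. The number $M$ of possible selection sequences satisfies
$$\ln M\le20k\ln k\,\ln(d+1)=o\big(k\ln(1/\varepsilon)\big).$$
If $Q\le\eta^2k^2/200$, taking logarithms in (3) gives
$$\Big(\frac Q2+O(k)\Big)\ln\frac Nk+O(Q)\ge(1-\eta-o(1))\,k\ln\frac1\varepsilon .$$
Therefore
$$Q\ge\min\big\{\eta^2k^2/200,\ (1-\eta-o(1))kR\big\}.$$
Taking $\eta=1/2$ gives the order of $Q$. When $R=o(k)$, letting $\eta\to0$ gives the sharp constant.

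If $S$ is given, omit Step 1 in the upper bound, and use $d=p=k$ and $M=1$ in the lower bound. $\square$

## 6. Conclusions

For Gaussian measurements, under the assumptions of Theorem 2, reaching the noise level costs order $k\min\{k,R\}$ inner products, where $R=2\ln(1/\varepsilon)/\ln(N/k)$. For $R=o(k)$, avoiding orthogonalization gives a real saving, and Refined RMP is optimal up to a factor $1+o(1)$. Once $R$ has order $k$, at most a constant factor can be saved. The ideal Lebesgue-type inequality covers all noise levels at once, which is why it forces the quadratic cost of OMP.

These bounds count inner products and do not limit arbitrary arithmetic on the entries of $\Phi$. They also need a continuous distribution: for a Bernoulli matrix, one exact inner product with rapidly growing coefficients reveals the whole Gram matrix of the selected columns. We have not determined the sharp constant when $R\asymp k$, or the cost for badly conditioned matrices.

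## References

1. Li, W.; Ye, P. Sparse signal recovery via rescaled matching pursuit. *Axioms* **2024**, *13*, 288.
2. Petrova, G. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Appl. Comput. Harmon. Anal.* **2016**, *41*, 852–866.
3. Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* **2011**, *57*, 6215–6221.
4. Cohen, A.; Dahmen, W.; DeVore, R. Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.* **2017**, *45*, 113–127.
5. Tropp, J.A.; Gilbert, A.C. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory* **2007**, *53*, 4655–4666.
6. Rabin, M.O. Solving linear equations by means of scalar products. In *Complexity of Computer Computations*; Plenum: New York, 1972; pp. 11–20.
7. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, 1983.
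8. Braverman, M.; Hazan, E.; Simchowitz, M.; Woodworth, B. The gradient complexity of linear regression. In *Proceedings of the Conference on Learning Theory*, 2020.
9. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
10. Kacham, P.; Woodruff, D.P. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
11. Wu, W.; Zhang, H.; Zhang, C.; Li, Y.; Zheng, C.; Fang, C.; Li, H.; Lin, Z. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.
12. Baraniuk, R.; Davenport, M.; DeVore, R.; Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **2008**, *28*, 253–263.
13. Davidson, K.R.; Szarek, S.J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I; North-Holland: Amsterdam, 2001; pp. 317–366.
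14. Muirhead, R.J. *Aspects of Multivariate Statistical Theory*; Wiley: New York, 1982.
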